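\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\allowdisplaybreaks
\title[Estimation rate of the SRW distance]{The subspace robust Wasserstein distance determines its own estimation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the rate at which the subspace robust Wasserstein distance $S_k$ between two probability measures on a Hilbert space can be estimated from $n$ samples, assuming only that their $q$-th moments ($q>2$) are at most $1$ and that the distance is at least $s>0$. For $k=1$ the rate is polynomial and dimension-free, with sharp exponent $\min\{2/d,\,1/2,\,1-2/q\}$, where $d=\lceil 4/s^2\rceil-1$. For $k\geq2$ the rate is $\min\{k,\log n\}/\log n$.
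\end{abstract}
\keywords{subspace robust Wasserstein distance; plug-in estimator; minimax rate}
\subjclass[2020]{60B10, 60B11, 62G05, 62R20}
\maketitle

\section{Introduction}

\subsection{Background}
Let $\mu,\nu$ be probability measures with finite second moments on a separable infinite-dimensional real Hilbert space $\HH$. Every coupling $\pi\in\Pi(\mu,\nu)$ has a \textbf{displacement operator}
\[
V_\pi:=\int (x-y)\otimes(x-y)\,d\pi(x,y),
\]
with eigenvalues $\lambda_1(V_\pi)\geq\lambda_2(V_\pi)\geq\cdots\geq0$. Minimizing its trace gives the squared Wasserstein distance $W_2^2(\mu,\nu)$. Keeping only the $k$ largest eigenvalues gives the \textbf{$k$-dimensional subspace robust Wasserstein (SRW) distance} of Paty and Cuturi \cite[Definition 2 and Lemma 2]{Paty}:
\begin{equation}\label{SRW}
S_k^2(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\sum_{i=1}^k\lambda_i(V_\pi).
\end{equation}

For $q>2$, let $\mathcal{P}_q$ be the set of probability measures on $\HH$ with $\int\|x\|^q\,d\mu(x)\leq1$. Vasan \cite[Theorem 1.1]{Vasan} proved that the empirical measure $\mu_n$ of $n$ independent samples satisfies
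\begin{equation}\label{vasan}
c\,\frac{\min\{k,\log n\}}{\log n}\leq\sup_{\mu\in\mathcal{P}_q}\E S_k^2(\mu,\mu_n)\leq C_q\frac{\min\{k,\log n\}\log\log n}{\log n}.
\end{equation}
In applications, the number one computes is $S_k(\mu_n,\nu_n)$, for samples from two different measures. By (\ref{vasan}) and the triangle inequality, it approximates $S_k(\mu,\nu)$ to order $\sqrt{k\log\log n/\log n}$, and we know of no better dimension-free bound in the literature. The lower bound in (\ref{vasan}), however, compares a measure with its own sample. We ask what the rate is when $\mu$ and $\nu$ are a positive distance apart.

For $W_2$ on $\R^D$ this question is well studied. When $D\geq5$, a positive separation improves the rate from $n^{-1/D}$ to $n^{-2/D}$ \cite{Chizat,Manole}; see \cite{Kato} for separations that tend to zero. The ambient dimension stays in the exponent. It can be removed from the exponent under structural assumptions, for instance when one of the measures is low-dimensional \cite{Hundrieser} or when the two differ only along a low-dimensional subspace \cite{NR}. The max-sliced distance has dimension-free polynomial rates \cite{March}, but there each direction may use its own coupling, and the empirical measures themselves converge polynomially. For the SRW distance, (\ref{vasan}) shows that they do not.

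\subsection{Contribution}
We show that for $S_1$ a positive separation changes the rate from logarithmic to polynomial, with no structural assumption. If $S_1(\mu,\nu)\geq s$, then estimating $S_1(\mu,\nu)$ on $\HH$ behaves like estimating $W_2^2$ on $\R^d$, where $d$ is the largest integer below $4/s^2$. The exponent is thus a step function of the quantity being estimated, and no estimator has a better exponent at any value of $s$. For $k\geq2$ we show that the minimax rate is exactly $\min\{k,\log n\}/\log n$ under every fixed separation. Nevertheless, each individual pair with $S_k(\mu,\nu)<W_2(\mu,\nu)$ has a polynomial rate.

\subsection{Main results}
Let $\mu_n,\nu_n$ be independent empirical measures of $\mu,\nu$, with $n$ samples each. For $0<s<2$, put $\mathcal{M}_{k,q,s}:=\{(\mu,\nu)\in\mathcal{P}_q\times\mathcal{P}_q:S_k(\mu,\nu)\geq s\}$; note that $S_k\leq2$ on $\mathcal{P}_q\times\mathcal{P}_q$. The plug-in risk and the minimax risk are
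\begin{align*}
\mathcal{E}_n&:=\sup_{(\mu,\nu)\in\mathcal{M}_{k,q,s}}\E\,|S_k(\mu_n,\nu_n)-S_k(\mu,\nu)|,\\
\mathcal{R}_n&:=\inf_{\widehat S}\sup_{(\mu,\nu)\in\mathcal{M}_{k,q,s}}\E\,|\widehat S-S_k(\mu,\nu)|,
\end{align*}
where $\widehat S$ ranges over all measurable functions of the two samples. Throughout,
\[
\beta:=\min\left\{\frac12,\,1-\frac2q\right\}.
\]

\begin{theorem}\label{Mainthm}
Let $q>2$, $0<s<2$, $k\in\mathbb{N}$ and $n\geq3$, and let $d=\lceil4/s^2\rceil-1$. There are $c,C>0$ depending only on $q$ and $s$ such that the following hold.
\begin{enumerate}
\item[(i)] If $k=1$ and $2/d<\beta$, then
\[
c\,n^{-2/d}\leq\mathcal{E}_n\leq C\,n^{-2/d}\qquad\text{and}\qquad\mathcal{R}_n\geq c\,(n\log n)^{-2/d}.
\]
\item[(ii)] If $k=1$ and $2/d\geq\beta$, then
\[
c\,n^{-\beta}\leq\mathcal{R}_n\leq\mathcal{E}_n\leq C(\log n)^2n^{-\beta}.
\]
\item[(iii)] If $k\geq2$, then
\[
c\,\frac{\min\{k,\log n\}}{\log n}\leq\mathcal{R}_n\leq\mathcal{E}_n\leq C\,\frac{\min\{k,\log n\}}{\log n}.
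\]
\end{enumerate}
\end{theorem}

For example, if $k=1$ and $q\geq4$, the rate is $n^{-2/15}$ at $s=1/2$, and it is $n^{-1/2}$ up to logarithms exactly when $s^2\geq4/5$. We do not close the logarithmic gaps in (i) and (ii). The upper bounds come from the next theorem, whose constants do not depend on the separation.

\begin{theorem}\label{pairthm}
Let $q>2$, $k\in\mathbb{N}$, $n\geq3$ and $\mu,\nu\in\mathcal{P}_q$. Put $\Delta_n=S_k^2(\mu_n,\nu_n)-S_k^2(\mu,\nu)$. Then
\begin{equation}\label{uniform}
\E|\Delta_n|\leq C_q\frac{\min\{k,\log n\}}{\log n}.
\end{equation}
If moreover $d\in\mathbb{N}$ and some minimizer $\pi$ in (\ref{SRW}) has $\lambda_k(V_\pi)\geq4/(d+1)$, then
\begin{equation}\label{poly}
\E|\Delta_n|\leq C_q\,k\cdot
\begin{cases}
n^{-2/d}/\min\{d,\log n\},&2/d<\beta,\\
(\log n)^2\,n^{-\beta},&2/d\geq\beta.
\end{cases}
\end{equation}
Here $C_q>0$ depends only on $q$.
\end{theorem}

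For $k=1$, a single formula covers the passage from the logarithmic to the polynomial regime.

\begin{corollary}\label{formula}
Let $q>2$, $n\geq3$ and $\mu,\nu\in\mathcal{P}_q$. If $S:=S_1(\mu,\nu)$ satisfies $S^2\leq\beta$, then
\[
\E\,|S_1^2(\mu_n,\nu_n)-S^2|\leq C_q\left(S^2+\frac1{\log n}\right)n^{-S^2/2}.
\]
\end{corollary}
\begin{proof}
For $S=0$ use (\ref{uniform}). Otherwise use (\ref{poly}) with $d=\lceil4/S^2\rceil-1$, which satisfies $2/\beta\leq2/S^2<d<4/S^2$.
\end{proof}

\begin{remark}
Taking $\nu=\mu$ in (\ref{uniform}) and applying Lemma \ref{convex} below shows that the factor $\log\log n$ in (\ref{vasan}) can be dropped.
\end{remark}

\subsection{Some definitions and notations}
\begin{itemize}
\item $x^{\otimes2}=x\otimes x$ is the operator $h\mapsto\langle x,h\rangle x$. We write $A\preceq B$ if $B-A$ is positive semi-definite, and we often use $(x+y)^{\otimes2}\preceq2x^{\otimes2}+2y^{\otimes2}$.
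\item $\|\cdot\|_{\op}$ and $\|\cdot\|_{\mathrm{HS}}$ are the operator and Hilbert--Schmidt norms.
\item For $A\succeq0$, $\Lambda_k(A)$ is the supremum of $\Tr(PA)$ over orthogonal projections $P$ of rank $k$. Thus $S_k^2(\mu,\nu)=\inf_\pi\Lambda_k(V_\pi)$.
\item For $\tau>0$, the operator $A\vee\tau$ is obtained by applying $t\mapsto\max\{t,\tau\}$ to $A$.
\item $|\rho|$ is the total variation norm of a signed measure $\rho$. For $\rho\geq0$ it is the total mass.
\item $B^d$ is the closed Euclidean unit ball of $\R^d$. We identify $\R^d$ with a subspace of $\HH$.
\item $C$ and $c$ denote positive constants that may change from line to line. Outside Theorem \ref{Mainthm}, they depend only on their subscripts. The constants $C_0,C_1$ are fixed and universal.
\end{itemize}

\subsection{Idea of proof of Theorem \ref{Mainthm}}
We describe the case $k=1$ and $S_1(\mu,\nu)=s$.
\begin{itemize}
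\item \textbf{Upper bound.} Let $(X,Y)$ have an optimal law $\pi$, and let $Z=(X+Y)/2$. We draw two independent samples from $\pi$, match them, and couple the first coordinates of one with the second coordinates of the other. This device is used for scalar costs by Kato and Wang \cite{Kato}. On average it adds to $V_\pi$ at most the displacement operator of the matched \emph{midpoints}.

The midpoints need not be matched well in every direction. Since $(d+1)s^2\geq4$, the parallelogram law gives $s^2-\lambda_{d+1}(V_\pi)\geq4\E\|Z\|^2/(d+1)$. Outside the top $d$ eigendirections, an error of this size in operator norm does not affect the largest eigenvalue. Such an error is achieved by a partition of complexity $e^{O(d)}$, independent of $n$. What remains is a $d$-dimensional matching problem, which costs $n^{-2/d}$. Finally, our matching is stable under the change of one sample point, so the whole displacement operator concentrates around its mean.

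\item \textbf{Lower bound.} Whenever $ds^2<4$, we transform arbitrary measures $\alpha,\alpha'$ on $B^d$ into measures $\mu,\nu$ with $S_1^2(\mu,\nu)=a+bW_2^2(\alpha,\alpha')$, where $a\geq s^2$ and $b>0$ are constants. To reach the threshold $4/s^2$, the optimal coupling has to send points close to their antipodes. We force this with small offsets in one coordinate.
\end{itemize}

\subsection{Organization of this paper}
\begin{itemize}
\item Section \ref{prelim} contains the partition lemma, the matching lemma and other tools.
\item Section \ref{upper} proves Theorem \ref{pairthm} and the upper bounds in Theorem \ref{Mainthm}.
\item Section \ref{lower} proves the lower bounds in Theorem \ref{Mainthm}.
\item Section \ref{refine} treats polynomial rates for $k\geq2$.
\end{itemize}

\section{Some preliminary results}\label{prelim}

\subsection{A result on the SRW distance}
\begin{lemma}\label{convex}
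Let $\mu,\nu$ have finite second moments. The infimum in (\ref{SRW}) is attained. Moreover, $\E S_k^2(\mu_n,\nu_n)$ is at least $S_k^2(\mu,\nu)$ and at least $\E S_k^2(\mu_n,\nu)$.
\end{lemma}
\begin{proof}
The map $\pi\mapsto\Lambda_k(V_\pi)$ is a supremum of integrals of nonnegative continuous functions. So it satisfies Jensen's inequality, and it is lower semicontinuous on the weakly compact set $\Pi(\mu,\nu)$. The latter gives a minimizer.

Fix $\epsilon>0$. Enumerate the $n\times n$ doubly stochastic matrices with rational entries, and take the first one that defines a coupling $\gamma\in\Pi(\mu_n,\nu_n)$ within $\epsilon$ of optimal. This choice is measurable. The mean of $\gamma$ lies in $\Pi(\mu,\nu)$, and its conditional mean given the first sample lies in $\Pi(\mu_n,\nu)$. Apply Jensen's inequality and let $\epsilon\to0$.
\end{proof}

\subsection{Partitions with small conditional covariance}
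The next proof is an energy increment argument in the manner of Frieze and Kannan \cite{Frieze}. Related decompositions, with complexity measured by Shannon information, are due to Eldan \cite{Eldan} and to El Alaoui and Montanari \cite{ElAlaoui}. We need to control $\sum_A\sqrt{\mathbb{P}(A)}$ instead.

\begin{lemma}\label{partition}
Let $Z$ be a random vector in $\HH$ with $\E\|Z\|^2<\infty$, and let $m\in\mathbb{N}$. There is a countable measurable partition $\A$ of the probability space such that
\[
\sum_{A\in\A}\sqrt{\mathbb{P}(A)}\leq5^m,\qquad
\Sigma(\A):=\E\big(Z-\E[Z\mid\A]\big)^{\otimes2}\preceq\frac{2\,\E\|Z\|^2}{m}\,I.
\]
\end{lemma}
\begin{proof}
Starting from the trivial partition, we repeat the following refinement $m$ times. Given $\A$, let $e$ be a unit eigenvector for the largest eigenvalue of $\Sigma(\A)$, and put $\zeta=\langle e,Z-\E[Z\mid\A]\rangle$. For a cell $A$ of positive probability, let $\sigma_A^2=\E[\zeta^2\mid A]$. If $\sigma_A>0$, split $A$ according to the events
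\[
\{|\zeta|\leq\sigma_A/2\},\qquad\{2^{i-1}\sigma_A<\pm\zeta\leq2^i\sigma_A\},\quad i\geq0.
\]
Call the new partition $\A'$.

The conditional probabilities $p_i^\pm$ of the latter events satisfy $\sum_{i,\pm}4^{i-1}p_i^\pm\leq1$. By the Cauchy--Schwarz inequality, $1+\sum_{i,\pm}(p_i^\pm)^{1/2}\leq1+\sqrt{32/3}\leq5$. Hence one refinement multiplies $\sum_A\sqrt{\mathbb{P}(A)}$ by at most $5$.

On $A$, the distance from $\zeta$ to the midpoint of its interval is at most $\max\{\sigma_A,|\zeta|\}/2$. Therefore
\[
\langle\Sigma(\A')e,e\rangle\leq\tfrac14\E\zeta^2+\tfrac14\E\zeta^2=\tfrac12\|\Sigma(\A)\|_{\op}.
\]
Since $\Sigma(\A')\preceq\Sigma(\A)$, the trace drops by at least $\frac12\|\Sigma(\A)\|_{\op}$ and the operator norm does not increase. The initial trace is at most $\E\|Z\|^2$, so the final partition satisfies $\frac m2\|\Sigma(\A)\|_{\op}\leq\E\|Z\|^2$.
\end{proof}

\subsection{A stable multiscale matching}
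Matching along nested partitions is classical \cite{Dudley,Dereich,Fournier}. We use a proportional version, because it also has properties (iii) and (iv) below.

\begin{lemma}\label{matching}
Let $\A_0,\ldots,\A_L$ be countable measurable partitions of a space $F$, each refining the previous one. To every pair of finite measures $\rho,\rho'$ on $F$ one can assign measures $\Gamma_0,\ldots,\Gamma_L$ on $F\times F$ with the following properties, where $\Gamma=\sum_\ell\Gamma_\ell$ and $D_\ell=\sum_{A\in\A_\ell}|\rho(A)-\rho'(A)|$.
\begin{enumerate}
\item[(i)] The marginals of $\Gamma$ are $\rho-r$ and $\rho'-r'$, where $r,r'\geq0$ and $|r|+|r'|=D_0$.
\item[(ii)] $\Gamma_\ell$ is concentrated on $\bigcup_{A\in\A_\ell}A\times A$, and $|\Gamma_\ell|\leq D_{\ell+1}$ for $\ell<L$.
\item[(iii)] Exchanging $\rho$ and $\rho'$ exchanges the two coordinates of $\Gamma$.
\item[(iv)] Adding a positive measure of mass $t$ to $\rho$ or to $\rho'$ changes $\Gamma$ by at most $2(L+1)t$ in total variation norm.
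\end{enumerate}
\end{lemma}
\begin{proof}
For finite measures $a,b$, let $T(a,b)=(a\times b)/\max\{|a|,|b|\}$, with $T(0,0)=0$. Put $r_{L+1}=\rho$ and $r'_{L+1}=\rho'$. For $\ell=L,\ldots,0$, define
\[
\Gamma_\ell=\sum_{A\in\A_\ell}T\big(r_{\ell+1}|_A,\,r'_{\ell+1}|_A\big),
\]
and obtain $r_\ell,r'_\ell$ by subtracting the marginals of $\Gamma_\ell$ from $r_{\ell+1},r'_{\ell+1}$. Explicitly, for $A\in\A_\ell$,
\begin{equation}\label{leftover}
r_\ell|_A=\left(1-\frac{r'_{\ell+1}(A)}{r_{\ell+1}(A)}\right)_+r_{\ell+1}|_A
\end{equation}
(zero if $r_{\ell+1}(A)=0$), and symmetrically for $r'_\ell$. Each step up to this one removes equal masses from the two measures on $A$. So $r_\ell(A)=(\rho(A)-\rho'(A))_+$ and $r'_\ell(A)=(\rho'(A)-\rho(A))_+$. This gives (i) and (ii), and (iii) is clear.

For (iv), increase $\rho$ by a measure of mass $t$ and mark the new objects with tildes. By (\ref{leftover}) and downward induction, $\widetilde r_\ell\geq r_\ell$ and $\widetilde r'_\ell\leq r'_\ell$. Also $|\widetilde r_\ell|-|\widetilde r'_\ell|=|r_\ell|-|r'_\ell|+t$. Together these give
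\[
|\widetilde r_\ell-r_\ell|+|\widetilde r'_\ell-r'_\ell|=t\qquad\text{for all }\ell.
\]
It remains to check that $T$ is $2$-Lipschitz in each argument. Let $b\neq0$, $M=\max\{|a|,|b|\}$ and $\widetilde M=\max\{|\widetilde a|,|b|\}$. Then
\[
|T(\widetilde a,b)-T(a,b)|\leq\frac{|\widetilde a-a|\,|b|}{\widetilde M}+\frac{|a|\,|b|}{M\widetilde M}\,|\widetilde M-M|\leq2|\widetilde a-a|.
\]
Hence each $\Gamma_\ell$ changes by at most $2t$.
\end{proof}

\subsection{Some results on the Wasserstein distance}
The first is the usual volume bound; compare \cite{Dudley} and \cite[Lemma 2.6]{Vasan}.

\begin{lemma}\label{volume}
If $X$ is uniform on $rB^d$ and $M\subset\R^d$ has at most $N$ points, then $\E\,\mathrm{dist}(X,M)^2\geq\frac12r^2(2N)^{-2/d}$.
\end{lemma}
\begin{proof}
The balls of radius $r(2N)^{-1/d}$ around the points of $M$ cover at most half of the volume of $rB^d$.
\end{proof}

The second is a theorem of Niles-Weed and Rigollet, with $p=2$ and the cube rescaled to fit in $B^d$.

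\begin{lemma}[{\cite[Theorems 3 and 11]{NR}}]\label{NRlower}
Let $d\geq5$ and $n\geq3$. For every estimator $\widehat W$ based on $n$ independent samples from each of two probability measures $\alpha,\alpha'$ on $B^d$,
\[
\sup_{\alpha,\alpha'}\E\,|\widehat W-W_2(\alpha,\alpha')|\geq c_d(n\log n)^{-1/d}.
\]
\end{lemma}

\section{Proof of upper bounds in Theorem \ref{Mainthm}}\label{upper}

All upper bounds follow from one operator inequality, which holds for an arbitrary coupling. Part I proves it, and Part II applies it to an optimal coupling.

\begin{proposition}\label{loewner}
Let $q>2$, $\mu,\nu\in\mathcal{P}_q$, $\pi\in\Pi(\mu,\nu)$, $d\in\mathbb{N}$ and $n\geq3$. On a suitable probability space there are independent empirical measures $\mu_n,\nu_n$, a random coupling $\gamma\in\Pi(\mu_n,\nu_n)$ and a random variable $\xi\geq0$ such that
\[
V_\gamma\preceq\Big(V_\pi\vee\frac4{d+1}\Big)+\xi I,\qquad
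\E\xi\leq C_q\left(\frac{n^{-2/d}}{d}+C_0^d\,\frac{(\log n)^2}{n^{\beta}}\right),
\]
where $C_0=5^9$.
\end{proposition}

Throughout this section, $d_q$ denotes the least integer greater than $2/\beta$. Note that $d_q\geq5$.

\subsection{Part I: Proof of Proposition \ref{loewner}}
\begin{proof}
For $u=(x,y)\in\HH\times\HH$, write
\[
z=\frac{x+y}2,\qquad v=x-y,\qquad R=\max\{1,\|x\|,\|y\|\},
\]
and use primes for the same functions of a second point $u'$. Let $\pi_n,\pi'_n$ be independent empirical measures of $\pi$. We take $\mu_n$ to be the first marginal of $\pi_n$ and $\nu_n$ to be the second marginal of $\pi'_n$.

\medskip\noindent\emph{Step 1: The spectral gap.}
Let $\tau=4/(d+1)$. Let $P$ be the orthogonal projection onto the span of $d$ orthonormal eigenvectors of $V_\pi$ for its $d$ largest eigenvalues, and let $Q=I-P$. By the parallelogram law,
\[
4\int\|z\|^2d\pi+\Tr V_\pi=2\int\|x\|^2d\mu+2\int\|y\|^2d\nu\leq4.
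\]
Put $g=\frac4{d+1}\int\|z\|^2d\pi$. Since $\Tr V_\pi\geq(d+1)\lambda_{d+1}(V_\pi)$, we get $g+\lambda_{d+1}(V_\pi)\leq\tau$. As $Q$ commutes with $V_\pi$, this gives
\begin{equation}\label{gap}
V_\pi+gQ\preceq V_\pi\vee\tau.
\end{equation}

\medskip\noindent\emph{Step 2: The partitions.}
As in \cite{Dereich,Fournier}, we first cut the space into shells. Let $J$ be the least integer with $2^{qJ}\geq n$. For $1\leq j\leq J$, put $F_j=\{2^{j-1}\leq R<2^j\}$ and $p_j=\pi(F_j)$. Shells with $p_j=0$ are ignored. Since $\int R^qd\pi\leq3$, we have $p_j\leq C_q2^{-qj}$. Using $n^{1/q}\leq2^J\leq2n^{1/q}$ and $q(1-\beta)\geq2$, we obtain, for $j\leq J$,
\begin{equation}\label{shells}
\int_{\{R\geq2^J\}}R^2d\pi\leq3n^{-\beta},\qquad4^j\sqrt{\frac{p_j}n}\leq C_qn^{-\beta},\qquad4^jp_j^{1-\beta}\leq C_q.
\end{equation}

Apply Lemma \ref{partition} with $m=4(d+1)$ to $z$ under $\pi(\,\cdot\mid F_j)$. This gives a partition $\A_j$ of $F_j$. Let $\bar z(u)$ be the $\pi$-mean of $z$ over the cell containing $u$. Then
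\begin{equation}\label{coarse}
\sum_{A\in\A_j}\sqrt{\pi(A)}\leq5^{4(d+1)}\sqrt{p_j},\qquad\sum_{j\leq J}\int_{F_j}(z-\bar z)^{\otimes2}d\pi\preceq\frac g8\,I.
\end{equation}

Identify the range of $P$ with $\R^d$, and let $L=\lceil\log n\rceil$. For a shift $w\in[0,1)^d$ and $0\leq\ell\leq L$, consider the cubes
\[
\frac{2^j}{\sqrt d}\Big(w+2^{-\ell}\big(a+[0,1)^d\big)\Big),\qquad a\in\mathbb{Z}^d.
\]
They have diameter $2^{j-\ell}$ and are nested as $\ell$ increases. Let $\A_{j,\ell}^w$ be the refinement of $\A_j$ according to the cube containing $Pz$. On $F_j$ we have $\|Pz\|\leq2^j$, so every cube that occurs lies in $2^{j+1}B^d$. The volume of $B^d$ is at most $(2\pi e/d)^{d/2}$, so at most $9^d2^{\ell d}$ cubes occur. We have $\E|\pi_n(A)-\pi'_n(A)|\leq\sqrt{2\pi(A)/n}$ for every $A$. By (\ref{coarse}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{discrepancy}
\E\sum_{A\in\A_{j,\ell}^w}|\pi_n(A)-\pi'_n(A)|\leq C_0^d\,2^{\ell d/2}\sqrt{\frac{p_j}n}.
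\end{equation}

\medskip\noindent\emph{Step 3: The coupling.}
Apply Lemma \ref{matching} to $\pi_n|_{F_j}$, $\pi'_n|_{F_j}$ and the partitions $\A_{j,\ell}^w$, obtaining measures $\Gamma_{j,\ell}^w$. Put
\[
\Gamma_{j,\ell}=\int_{[0,1)^d}\Gamma_{j,\ell}^w\,dw,\qquad\Gamma=\sum_{j\leq J}\sum_{\ell\leq L}\Gamma_{j,\ell},\qquad U=\int(x-y')^{\otimes2}\,d\Gamma(u,u').
\]
The marginals of $\Gamma$ are $\pi_n-r$ and $\pi'_n-r'$, where $r,r'\geq0$ have equal mass. Complete $\Gamma$ to a coupling of $\pi_n$ and $\pi'_n$ by adding the normalized product of $r$ and $r'$. Let $\gamma$ be the image of this coupling under $(u,u')\mapsto(x,y')$. Then $\gamma\in\Pi(\mu_n,\nu_n)$ and
\begin{equation}\label{split}
V_\gamma\preceq\E U+(\xi_1+\xi_2)I,\qquad\xi_1:=2\int R^2\,d(r+r'),\quad\xi_2:=\|U-\E U\|_{\mathrm{HS}}.
\end{equation}
By Lemma \ref{matching}(i), (\ref{discrepancy}) with $\ell=0$, and (\ref{shells}),
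\begin{equation}\label{xi1}
\E\xi_1\leq12n^{-\beta}+2C_0^d\sum_{j\leq J}4^j\sqrt{\frac{p_j}n}\leq C_qC_0^d(\log n)\,n^{-\beta}.
\end{equation}

\medskip\noindent\emph{Step 4: The fluctuation of $U$.}
On $F_j\times F_j$ we have $\|(x-y')^{\otimes2}\|_{\mathrm{HS}}\leq4^{j+1}$. By Lemma \ref{matching}(iv), adding or removing an atom of mass $1/n$ at a point $u$ changes $U$ by at most $8(L+1)h(u)/n$ in Hilbert--Schmidt norm, where $h=\sum_{j\leq J}4^j1_{F_j}$. Resampling one of the $2n$ sample points consists of one removal and one addition. We apply the Efron--Stein inequality \cite[Theorem 3.1]{BLM} to each coordinate of $U$ in an orthonormal basis of the Hilbert--Schmidt operators, and sum. This gives
\[
\E\xi_2^2\leq\frac12\cdot2n\cdot\frac{64(L+1)^2}{n^2}\cdot4\int h^2d\pi=256(L+1)^2\sum_{j\leq J}\frac{16^jp_j}n.
\]
So, by (\ref{shells}),
\begin{equation}\label{xi2}
\E\xi_2\leq C_q(\log n)^2n^{-\beta}.
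\end{equation}

\medskip\noindent\emph{Step 5: The mean of $U$.}
We have $x-y'=\frac12(v+v')+(z-z')$ and $x'-y=\frac12(v+v')-(z-z')$. Hence
\begin{align*}
(x-y')^{\otimes2}+(x'-y)^{\otimes2}&=\tfrac12(v+v')^{\otimes2}+2(z-z')^{\otimes2}\\
&\preceq v^{\otimes2}+(v')^{\otimes2}+2(z-z')^{\otimes2}.
\end{align*}
By Lemma \ref{matching}(iii), the two terms on the left have the same expected integral against $\Gamma$. The marginals of $\Gamma$ are dominated by $\pi_n$ and $\pi'_n$, whose means are $\pi$. Therefore
\[
\E U\preceq V_\pi+2\,\E\int\big(Q(z-z')\big)^{\otimes2}d\Gamma+2\,\E\int\big(P(z-z')\big)^{\otimes2}d\Gamma.
\]
For $\Gamma$-almost every pair we have $\bar z=\bar z'$, and so $(z-z')^{\otimes2}\preceq2(z-\bar z)^{\otimes2}+2(z'-\bar z')^{\otimes2}$. By (\ref{coarse}), the middle term is at most $8\cdot\frac g8Q=gQ$. Thus
\begin{equation}\label{mean}
\E U\preceq V_\pi+gQ+2\sum_{j,\ell}a_{j,\ell}\,I,\qquad a_{j,\ell}:=\Big\|\E\int\big(P(z-z')\big)^{\otimes2}d\Gamma_{j,\ell}\Big\|_{\op}.
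\end{equation}

\medskip\noindent\emph{Step 6: Summing over scales.}
We bound $a_{j,\ell}$ in two ways. First, let $o_w(u)$ be $Pz$ minus the centre of its level-$\ell$ cube. For $\Gamma_{j,\ell}^w$-almost every pair, $P(z-z')=o_w(u)-o_w(u')$. For fixed $u$ and uniform $w$, the vector $o_w(u)$ is uniform on a centred cube of side $2^{j-\ell}/\sqrt d$. Dominating the marginals of $\Gamma_{j,\ell}^w$ as in Step 5 and then integrating over $w$, we get
\[
a_{j,\ell}\leq4\,\Big\|\int_{F_j}\int_{[0,1)^d}o_w(u)^{\otimes2}\,dw\,d\pi(u)\Big\|_{\op}\leq\frac{4^{j-\ell}p_j}d.
\]
In particular, $\sum_ja_{j,L}\leq4^{1-L}\int R^2d\pi\leq12/n$.

Second, for $\ell<L$ we have $a_{j,\ell}\leq4^{j-\ell}\,\E|\Gamma_{j,\ell}|$, which is controlled by Lemma \ref{matching}(ii) and (\ref{discrepancy}). Using $d\leq2^d$ and putting $C_1=8C_0^2$, the two bounds combine to
\begin{equation}\label{ajl}
a_{j,\ell}\leq\frac{4^{j-\ell}p_j}d\min\big\{1,(2^\ell t_j)^{d/2}\big\},\qquad t_j:=C_1(np_j)^{-1/d},\quad\ell<L.
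\end{equation}

\emph{Case 1: $2/d<\beta$.} Then $d\geq d_q\geq5$, so for every $t>0$,
\[
\sum_{\ell\geq0}4^{-\ell}\min\{1,(2^\ell t)^{d/2}\}\leq t^2\sum_{\ell\in\mathbb{Z}}\min\{(2^\ell t)^{-2},(2^\ell t)^{1/2}\}\leq Ct^2.
\]
Since $q(1-2/d_q)>2$ and $p_j\leq\min\{1,C_q2^{-qj}\}$, it follows that
\[
\sum_{j\leq J}\sum_{\ell<L}a_{j,\ell}\leq\frac{Cn^{-2/d}}d\sum_{j\leq J}4^jp_j^{1-2/d_q}\leq\frac{C_qn^{-2/d}}d.
\]

\emph{Case 2: $2/d\geq\beta$.} Since $\beta\leq1/2$, the minimum in (\ref{ajl}) is at most $(2^\ell t_j)^{\beta d}$. Since $\beta d\leq2$, we get $a_{j,\ell}\leq C_1^2\,4^jp_j^{1-\beta}n^{-\beta}$. By (\ref{shells}), the sum over $j\leq J$ and $\ell<L$ is at most $C_q(\log n)^2n^{-\beta}$.

In both cases, (\ref{gap}) and (\ref{split})--(\ref{mean}) prove the proposition with $\xi=\xi_1+\xi_2+2\sum_{j,\ell}a_{j,\ell}$.
\end{proof}

\subsection{Part II: Proof of Theorem \ref{pairthm} and of the upper bounds}
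\begin{proof}[Proof of Theorem \ref{pairthm}]
Let $\pi$ be a minimizer in (\ref{SRW}), let $\lambda_i=\lambda_i(V_\pi)$, and let $d\in\mathbb{N}$. Applying $\Lambda_k$ to the inequality in Proposition \ref{loewner} gives
\[
\Delta_n\leq\sum_{i=1}^k\Big(\frac4{d+1}-\lambda_i\Big)_++k\xi.
\]
By Lemma \ref{convex}, $\E\Delta_n\geq0$, so $\E|\Delta_n|\leq2\E(\Delta_n)_+$. Hence
\begin{equation}\label{master}
\E|\Delta_n|\leq2\sum_{i=1}^k\Big(\frac4{d+1}-\lambda_i\Big)_++C_qk\left(\frac{n^{-2/d}}d+C_0^d\,\frac{(\log n)^2}{n^\beta}\right).
\end{equation}
Let $\kappa=\beta-2/d_q\in(0,\beta)$ and $b_q=\kappa/(2\log C_0)$, so that $C_0^{b_q\log n}=n^{\kappa/2}$.

Take $d=\lceil b_q\log n\rceil$ in (\ref{master}). Every term is then at most $C_qk/\log n$. We also have $\E|\Delta_n|\leq8$, since $S_k^2(\mu,\nu)\leq4$ and $\E S_k^2(\mu_n,\nu_n)\leq4$. This proves (\ref{uniform}).

Now let $\pi$ and $d$ be as in (\ref{poly}), so that the first sum in (\ref{master}) vanishes.
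\begin{itemize}
\item If $2/d\geq\beta$, then $C_0^d\leq C_q$ and $n^{-2/d}\leq n^{-\beta}$, and (\ref{poly}) follows.
\item If $2/d<\beta$ and $d\leq b_q\log n$, then $\beta-2/d\geq\kappa$. So
\[
C_0^d(\log n)^2n^{-\beta}\leq(\log n)^2n^{-\kappa/2}n^{-2/d}\leq C_q\frac{n^{-2/d}}{\log n},
\]
and (\ref{poly}) follows.
\item If $2/d<\beta$ and $d>b_q\log n$, then $n^{-2/d}\geq e^{-2/b_q}$, and (\ref{poly}) follows from (\ref{uniform}).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Mainthm}]
On $\mathcal{M}_{k,q,s}$ we have
\[
|S_k(\mu_n,\nu_n)-S_k(\mu,\nu)|\leq|\Delta_n|/s.
\]
So (\ref{uniform}) gives the upper bound in (iii). For $k=1$, a minimizer has $\lambda_1(V_\pi)\geq s^2\geq4/(d+1)$, so (\ref{poly}) gives the upper bounds in (i) and (ii).
\end{proof}

\section{Proof of lower bounds in Theorem \ref{Mainthm}}\label{lower}

The lower bounds in (i) rest on the following exact reduction. Part I proves it, and Part II proves all the lower bounds.

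\begin{proposition}\label{embed}
Let $d\geq2$, $s>0$, $r>s\sqrt d/2$ and $s'>s$. There are constants $a\in[s^2,(s')^2]$ and $b,b'>0$, and Markov kernels $K,K'$ from $B^d$ to $rB^d$, with the following properties. For all probability measures $\alpha,\alpha'$ on $B^d$, the measures $\mu=\alpha K$ and $\nu=\alpha'K'$ satisfy
\begin{equation}\label{identity}
S_1^2(\mu,\nu)=a+b\,W_2^2(\alpha,\alpha').
\end{equation}
If $\alpha=\alpha'$ is the uniform distribution on $B^d$, then for all $n$,
\begin{equation}\label{bias}
\E S_1^2(\mu_n,\nu_n)\geq a+b'\,n^{-2/d}.
\end{equation}
\end{proposition}

\subsection{Part I: Proof of Proposition \ref{embed}}
\begin{proof}
\emph{Step 1: The sites.}
Let $e_1,\ldots,e_d$ be the standard basis, and let $G$ be the group of $d\times d$ signed permutation matrices. Enumerate the set
\[
\big(\{s\}\times\{-s,s\}^{d-1}\big)\times G\times\{1,\ldots,d\}
\]
as $(v_i,g_i,h_i)$, $1\leq i\leq N$. We call the indices $i$ sites. Fix $\eta>0$ with $s\sqrt d/2+N\eta<r$, and put
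\[
\epsilon=\min\Big\{1,\frac{\eta^2}{2ds^2}\Big\},\quad\Omega=\diag(1,\epsilon,\ldots,\epsilon),\quad c_\Omega(x,y)=\langle\Omega(x-y),x-y\rangle.
\]
Every coupling $\pi$ of two measures on $\R^d$ satisfies
\begin{equation}\label{weak}
\|V_\pi\|_{\op}\Tr\Omega\geq\Tr(\Omega V_\pi)=\int c_\Omega\,d\pi.
\end{equation}
For $\delta>0$ and $t,t'\in2B^d$, define
\begin{align*}
x_i(t)&=\tfrac12v_i+i\eta e_1+\delta\Omega^{-1/2}t,&f_i(t)&=s^2\Tr\Omega+2s\eta i+2\delta\langle\Omega^{1/2}v_i,t\rangle,\\
y_j(t')&=-\tfrac12v_j+j\eta e_1+\delta\Omega^{-1/2}t',&f'_j(t')&=-2s\eta j-2\delta\langle\Omega^{1/2}v_j,t'\rangle,
\end{align*}
and let $\widetilde c_{ij}(t,t')=c_\Omega(x_i(t),y_j(t'))-f_i(t)-f'_j(t')$. Since $\langle\Omega v_i,v_i\rangle=s^2\Tr\Omega$, we have
\begin{equation}\label{diagonal}
\widetilde c_{ii}(t,t')=\delta^2\|t-t'\|^2.
\end{equation}
If $i\neq j$ and $\delta=0$, keeping only the first coordinate in $c_\Omega$ gives
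\[
\widetilde c_{ij}\geq\big(s+(i-j)\eta\big)^2-s^2\Tr\Omega-2s\eta(i-j)\geq\eta^2-\epsilon(d-1)s^2\geq\frac{\eta^2}2.
\]
We can therefore fix $\delta>0$ so small that
\begin{equation}\label{offdiagonal}
\widetilde c_{ij}(t,t')\geq32\delta^2\qquad\text{for all }i\neq j\text{ and }t,t'\in2B^d.
\end{equation}
We also take $\delta$ small enough that $s^2+4\delta^2\leq(s')^2$, that the sets $x_i(2B^d)$ are pairwise disjoint, that the sets $y_j(2B^d)$ are pairwise disjoint, and that all these sets lie in $rB^d$.

\medskip\noindent\emph{Step 2: The measures.}
If $h_i=1$, let $\alpha_i,\alpha'_i$ be the images of $\alpha,\alpha'$ under $\sqrt\epsilon\,g_i$. If $h_i=h\geq2$, let $\alpha_i$ be uniform on $\{\pm(e_1+e_h)\}$ and let $\alpha'_i$ be uniform on $\{\pm(e_1-e_h)\}$. Put
\[
\mu=\frac1N\sum_{i=1}^N(x_i)_\#\alpha_i,\qquad\nu=\frac1N\sum_{i=1}^N(y_i)_\#\alpha'_i.
\]
These are of the form $\alpha K$ and $\alpha'K'$ for kernels that do not depend on $\alpha,\alpha'$.

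The cost $\|t-t'\|^2$ is at most $16$ on $2B^d\times2B^d$. So the pair $(\alpha_i,\alpha'_i)$ has optimal Kantorovich potentials $\phi_i,\psi_i$ bounded by $16$ in absolute value \cite[Remark 1.13]{Villani}. By (\ref{diagonal}) and (\ref{offdiagonal}), for all $i,j$,
\begin{equation}\label{dual}
c_\Omega(x_i(t),y_j(t'))\geq\big(f_i+\delta^2\phi_i\big)(t)+\big(f'_j+\delta^2\psi_j\big)(t').
\end{equation}
Suppose we choose a site $i$ uniformly, draw $(t,t')$ from a $W_2$-optimal coupling of $\alpha_i$ and $\alpha'_i$, and output $(x_i(t),y_i(t'))$. Then (\ref{dual}) holds with equality almost surely. Hence every coupling of this form minimizes $\int c_\Omega\,d\pi$ over $\Pi(\mu,\nu)$.

\medskip\noindent\emph{Step 3: An isotropic minimizer.}
For $p\in[0,1]$, we define such a coupling $\pi_p$ as follows. At sites with $h_i=1$, use the image under $\sqrt\epsilon\,g_i$ of one fixed optimal coupling of $\alpha$ and $\alpha'$. At sites with $h_i=h\geq2$, all four pairs of atoms are at distance $2$, so every coupling is optimal. There we use the one for which $t-t'$ is $\pm2e_1$ with probability $p$ and $\pm2e_h$ with probability $1-p$.

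Under $\pi_p$ we have $x-y=v_i+\delta\Omega^{-1/2}(t-t')$. The vector $t-t'$ is centred and independent of $v_i$, and $\E v_i^{\otimes2}=s^2I$. The average of $gAg^{T}$ over $g\in G$ is $(\Tr A/d)I$ for every matrix $A$. Putting $\omega=\epsilon W_2^2(\alpha,\alpha')/d$, we get
\begin{gather*}
V_{\pi_p}=s^2I+\frac{\delta^2}d\,\Omega^{-1/2}D_p\,\Omega^{-1/2},\\
D_p=\omega I+4\diag\big((d-1)p,\,1-p,\ldots,1-p\big).
\end{gather*}
The matrix $D_p$ is a multiple of $\Omega$ when
\[
\omega+4(1-p)=\epsilon\big(\omega+4(d-1)p\big).
\]
At $p=0$ the left side is larger. At $p=1$ the right side is at least as large, because $\omega\leq4\epsilon/d$. So there is a solution $p\in[0,1]$, and for it $V_{\pi_p}$ is a multiple of $I$.

This coupling minimizes the right side of (\ref{weak}) and gives equality in (\ref{weak}). It is therefore optimal for $S_1$, and
\[
S_1^2(\mu,\nu)=\frac{\Tr(\Omega V_{\pi_p})}{\Tr\Omega}=s^2+\frac{\delta^2}{d\Tr\Omega}\Big(4(d-1)+\epsilon\,W_2^2(\alpha,\alpha')\Big).
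\]
This is (\ref{identity}), with $s^2\leq a\leq s^2+4\delta^2$.

\medskip\noindent\emph{Step 4: The bias.}
Let $\alpha=\alpha'$ be uniform. On the supports of $\alpha_i$ and $\alpha'_i$ we may take $\psi_i=0$, together with $\phi_i=0$ if $h_i=1$ and $\phi_i=4$ otherwise. Let $\Phi(x)$ and $\Psi(y)$ be the two terms on the right of (\ref{dual}). By Steps 2 and 3, $\int\Phi\,d\mu+\int\Psi\,d\nu=a\Tr\Omega$.

The function $H(x,y)=c_\Omega(x,y)-\Phi(x)-\Psi(y)$ is nonnegative on the product of the supports of $\mu$ and $\nu$. If $h_i=1$, then (\ref{diagonal}) and (\ref{offdiagonal}) give $H(x_i(t),y_j(t'))\geq\delta^2\|t-t'\|^2$ for every $j$. Write $X_l,Y_m$ for the sample points. By (\ref{weak}),
\[
S_1^2(\mu_n,\nu_n)\Tr\Omega\geq\int\Phi\,d\mu_n+\int\Psi\,d\nu_n+\frac1n\sum_{l=1}^n\min_{m\leq n}H(X_l,Y_m).
\]
With probability $1/d$, the point $X_l$ lies at a site with $h_i=1$. Its coordinate $t$ is then uniform on $\sqrt\epsilon B^d$ and independent of the second sample. By Lemma \ref{volume},
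\[
\E S_1^2(\mu_n,\nu_n)\geq a+\frac{\delta^2\epsilon}{2d\Tr\Omega}\,(2n)^{-2/d},
\]
which is (\ref{bias}).
\end{proof}

\subsection{Part II: Proof of the lower bounds}
\begin{proof}
Since $S_k\leq2$ on $\mathcal{M}_{k,q,s}$, we may assume that estimators take values in $[0,2]$. Then $|\widehat S-S_k|\geq\frac14|\widehat S^2-S_k^2|$.

\medskip\noindent\emph{Case (i).} Here $d\geq5$ and $ds^2<4$, so Proposition \ref{embed} applies with $r=1$ and $s'=2$. All the pairs it produces lie in $\mathcal{M}_{1,q,s}$ and are supported in the unit ball. By (\ref{identity}) and (\ref{bias}), $\mathcal{E}_n\geq\frac14b'n^{-2/d}$.

Let $\widehat S$ be any estimator. Given samples from $\alpha$ and $\alpha'$, pass them through $K$ and $K'$, evaluate $\widehat S$, and put $\widehat W=\big((\widehat S^2-a)_+/b\big)^{1/2}$. By (\ref{identity}),
\[
\big(\E|\widehat W-W_2(\alpha,\alpha')|\big)^2\leq\E|\widehat W^2-W_2^2(\alpha,\alpha')|\leq\frac4b\,\E|\widehat S-S_1(\mu,\nu)|.
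\]
Averaging $\widehat W$ over the randomness of the kernels does not increase its risk. So Lemma \ref{NRlower} gives $\mathcal{R}_n\geq c_s(n\log n)^{-2/d}$.

\medskip
For the other two cases we use Le Cam's method \cite[Chapter 2]{Tsybakov} in the following form. Consider two priors on $\mathcal{M}_{k,q,s}$, with $S_k^2=s^2$ under the first and $S_k^2\geq s^2+\Delta$ under the second. If the resulting laws of the data can be coupled to agree with probability at least $1/2$, then $\mathcal{R}_n\geq c\Delta$. Fix a unit vector $e_0\in\HH$.

\medskip\noindent\emph{Case (ii).} For $\mu=\delta_{e_0}$ and $\nu=p\delta_{-e_0}+(1-p)\delta_{e_0}$ we have $S_1^2(\mu,\nu)=4p$. Compare $p=s^2/4$ with $p=s^2/4+c_sn^{-1/2}$. For small $c_s$, Pinsker's inequality provides the required coupling. So $\mathcal{R}_n\geq c_sn^{-1/2}$.

Next let $\mu=\delta_{se_0/2}$ and $M=(1-s/2)(2n)^{1/q}$. Compare $\nu=\delta_{-se_0/2}$ with
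\[
\nu=\Big(1-\frac1{2n}\Big)\delta_{-se_0/2}+\frac1{2n}\,\delta_{-(s/2+M)e_0},
\]
which belongs to $\mathcal{P}_q$ by Minkowski's inequality. The two samples agree with probability at least $1/2$, and the values of $S_1^2$ are $s^2$ and at least $s^2+M^2/(2n)$. So $\mathcal{R}_n\geq c_sn^{-(1-2/q)}$. Together, the two bounds give $\mathcal{R}_n\geq c_sn^{-\beta}$.

\medskip\noindent\emph{Case (iii).} Let $N=n^2$ and $D=\lceil\log(2N)\rceil\leq4\log n$. Let $E$ be a $D$-dimensional subspace orthogonal to $e_0$, and let $\alpha$ be uniform on the ball of radius $r=1-s/2$ in $E$. Let $\mu$ be $\alpha$ translated by $se_0/2$, and let $\nu$ be a measure $\alpha'$ on the same ball translated by $-se_0/2$.

Under the first prior, $\alpha'=\alpha$, and then $S_k^2(\mu,\nu)=s^2$. Under the second, $\alpha'$ is the empirical measure of $N$ independent samples of $\alpha$. In that case, every $\pi\in\Pi(\mu,\nu)$ has $\langle V_\pi e_0,e_0\rangle=s^2$. By Lemma \ref{volume}, the compression of $V_\pi$ to $E$ has trace at least $r^2/(2e^2)$. Using $e_0$ together with the top $\min\{k-1,D\}$ eigenvectors of this compression, we get
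\[
S_k^2(\mu,\nu)\geq s^2+\frac{\min\{k-1,D\}}D\cdot\frac{r^2}{2e^2}\geq s^2+c_s\frac{\min\{k,\log n\}}{\log n}.
\]
When $n$ of the $N$ atoms are drawn with replacement, no atom is repeated with probability at least $1-\binom n2/N\geq1/2$. On that event the data have the same law as under the first prior. This completes the proof of Theorem \ref{Mainthm}.
\end{proof}

\section{Refinements for $k\geq2$}\label{refine}

The lower bound in Theorem \ref{Mainthm}(iii) starts from a translation, whose displacement operator has rank one. The other $k-1$ directions then pick up only sampling noise. Polynomial rates return when the displacement occupies at least $k$ directions.

\begin{remark}\label{generalk}
Let $q>2$, $k\geq2$, $n\geq3$ and $\theta>0$. Let $\mathcal{N}_\theta$ be the set of pairs in $\mathcal{P}_q\times\mathcal{P}_q$ for which some minimizer in (\ref{SRW}) has $\lambda_k(V_\pi)\geq\theta$. This set contains every pair with $S_{k+1}^2-S_k^2\geq\theta$, and every pair with $S_k<W_2$ belongs to $\mathcal{N}_\theta$ for all small $\theta$. Put $d=\lceil4/\theta\rceil-1$ and $d'=d-4(k-1)$. If $d'>2/\beta$, then
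\[
c_{k,\theta}\,n^{-2/d'}\leq\sup_{(\mu,\nu)\in\mathcal{N}_\theta}\E\,|S_k^2(\mu_n,\nu_n)-S_k^2(\mu,\nu)|\leq C_qk\,n^{-2/d}.
\]
So for fixed $k$ the exponent is $(1+o(1))\,\theta/2$ as $\theta\to0$. We have not determined its exact value when $k\geq2$.
\end{remark}

\begin{proof}
Let $\pi$ be a minimizer for $S_k$. Using it as a competitor for $S_{k+1}$, as in \cite{Paty}, gives $S_{k+1}^2-S_k^2\leq\lambda_{k+1}(V_\pi)\leq\lambda_k(V_\pi)$. If $\lambda_k(V_\pi)=0$, then $W_2^2\leq\Tr V_\pi=S_k^2$. This proves the two statements about $\mathcal{N}_\theta$.

\textbf{Upper bound}: This is contained in (\ref{poly}).

\textbf{Lower bound}: We have $d'\theta/4+(k-1)\theta=d\theta/4<1$. So we can choose $r>\sqrt{d'\theta}/2$ and $s'>\sqrt\theta$ with $r^2+(k-1)(s')^2\leq1$. Apply Proposition \ref{embed} in dimension $d'$ with $s=\sqrt\theta$, and let $(\mu^0,\nu^0)$ be the pair in (\ref{bias}). On $\R^{d'}\times\R^{k-1}$, let $\mu$ be the product of $\mu^0$ with the uniform distribution on $\{-s',s'\}^{k-1}$, and let $\nu$ be the product of $\nu^0$ with $\delta_0$. Both are supported in the unit ball.

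For every coupling of $\mu,\nu$, and for every coupling of $\mu_n,\nu_n$, the last $k-1$ diagonal entries of the displacement operator equal $(s')^2$. Hence
\[
S_k^2(\mu,\nu)\geq(k-1)(s')^2+a,\qquad S_k^2(\mu_n,\nu_n)\geq(k-1)(s')^2+S_1^2(\mu_n^0,\nu_n^0).
\]
Extend an $S_1$-optimal coupling of $\mu^0,\nu^0$ by independent signs. The resulting displacement operator is block diagonal, and its $k$ largest eigenvalues are $(s')^2,\ldots,(s')^2,a$. So the first inequality is an equality, and $(\mu,\nu)\in\mathcal{N}_\theta$ because $a\geq\theta$. The lower bound now follows from the second inequality and (\ref{bias}).
\end{proof}

\end{document}
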